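# Nearly Linear Iteration Lower Bounds for Iteratively Reweighted Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the worst-case iteration complexity of iteratively reweighted least squares (IRLS) for sparse recovery. Under the null space property, IRLS is known to halve its error within $O(N)$ iterations, where $N$ is the number of unknowns. Whether this dependence on $N$ is necessary has remained open. We show that it is necessary up to a factor $N^{o(1)}$. Specifically, we construct a matrix with an arbitrarily small null space constant and a vector with three nonzero entries on which IRLS, started from the least squares solution, loses at most one percent of its error in $Ne^{-O(\sqrt{\log N})}$ iterations. The result covers the standard weight functions and smoothing rules, and it extends to larger sparsity levels and to robust regression. The proof prescribes the whole run in advance and then completes it, by a multiscale construction, to an exact run of the algorithm.

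**Keywords:** iteratively reweighted least squares, basis pursuit, null space property, iteration complexity, lower bounds

## 1 Introduction

Minimizing the $\ell_1$-norm is a standard way to estimate a sparse vector or to fit a regression with outliers. IRLS is among the simplest algorithms for this task. Each iteration solves a weighted least squares problem whose weights are the reciprocals of the smoothed magnitudes of the current iterate.

Daubechies et al. (2010) proved that IRLS recovers sparse vectors under a null space property, at a locally linear rate. Aravkin et al. (2019) showed that their smoothing rule can fail when the null space constant is close to one, and proposed a remedy. Without smoothing, IRLS can also be trapped by an exactly vanishing coordinate (Straszak and Vishnoi, 2016). Kümmerle et al. (2021) obtained a global linear rate of the form $1-c/N$. Global linear rates have since been proved for robust regression (Peng et al., 2022) and nuclear norm minimization (Kümmerle et al., 2026).

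The factor $N$ is far from the few dozen iterations seen in practice. Kümmerle et al. (2021, Section 4.2) asked to what extent it is necessary. They found numerically that the *first* iteration from an adversarial starting point can be this slow, although the run they display speeds up soon afterwards. Peng et al. (2022) argued, by analogy with other algorithms, that the factor is not an artifact. On the other hand, modified reweighting schemes reach constant accuracy with about $N^{1/3}$ least squares solves (Chin et al., 2013; Ene and Vladu, 2019). To our knowledge, no lower bound polynomial in $N$ was known for IRLS in the regime where it converges linearly.

In this paper we prove that the worst-case exponent of $N$ is exactly one. The lower bound holds from the default initialization, for every null space constant, and for the three algorithms of Daubechies et al. (2010), Aravkin et al. (2019) and Kümmerle et al. (2021). In particular, standard IRLS is polynomially slower in the worst case than the modified schemes.

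Our proof does not follow the dynamics on a given matrix. We show that a sequence of vectors is a run of IRLS whenever a certain sum of rank-one matrices, one for each coordinate, vanishes. We write down a few coordinates that stall for $T$ iterations. We then add $T^{1+o(1)}$ coordinates that make the sum vanish exactly.

Choosing the iterates first and the instance afterwards is an established idea, used for GMRES by Greenbaum et al. (1996) and for first-order methods by Taylor et al. (2017). Our splitting of a matrix into a narrow band and well-separated low-rank blocks comes from multipole methods and hierarchical matrices (Greengard and Rokhlin, 1987; Hackbusch, 1999). Here it is applied to the time indices of an algorithm.

Section 2 defines the algorithms and recalls the upper bound. Section 3 states the lower bound, and Section 4 develops the construction. Section 5 relates the result to other problems and methods, and Section 6 concludes. The longer proofs are in the appendices.

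## 2 Problem Formulations

Let $A\in\mathbb R^{n\times N}$ have full row rank, and let $y=Ax^*$, where $x^*$ has at most $s$ nonzero entries. The matrix $A$ has the *null space property* (NSP) of order $s$ with constant $\rho<1$ if

$$\|v_S\|_1\le \rho\,\|v_{S^c}\|_1\qquad\text{for all } v\in\ker A \text{ and all } |S|\le s .$$

We write $\rho_1$ for the smallest constant of order one. Let $r_i(x)$ be the $i$th largest of $|x_1|,\dots,|x_N|$, and let $\sigma_s(x)=\sum_{i>s}r_i(x)$.

We call a function $d(t,\epsilon)$ on $\mathbb R\times(0,\infty)$ *admissible* if it is continuous, even in $t$, and satisfies

$$\max(|t|,\epsilon)\le d(t,\epsilon)\le |t|+\epsilon .$$

IRLS starts from the solution $x^0$ of $Ax=y$ with least Euclidean norm. It then computes

$$x^{k+1}=\operatorname*{argmin}_{Ax=y}\ \sum_{i=1}^N\frac{x_i^2}{d(x_i^k,\epsilon_k)},\qquad \epsilon_k=\min_{0\le j\le k}\mathcal E(x^j),\tag{1}$$

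and stops if $\epsilon_k=0$. We consider the two smoothing rules

$$\mathcal E(x)=\tau\,\sigma_s(x)/N\quad(0<\tau\le1),\tag{2}$$

$$\mathcal E(x)=r_{s+1}(x)/N.\tag{3}$$

Daubechies et al. (2010) use $d=\sqrt{t^2+\epsilon^2}$ with (3), and Aravkin et al. (2019) use the same $d$ with (2) and $\tau<1-\rho$. Kümmerle et al. (2021) use $d=\max(|t|,\epsilon)$ with (2) and $\tau=1$. Both functions are homogeneous, so a fixed initial cap on $\epsilon$ can be made inactive by rescaling $x^*$.

The following bound is Theorem 3.2 of Kümmerle et al. (2021), up to constants. Appendix A repeats their argument in a form that covers both weight functions.

**Proposition 1.** *Let $A$ have the NSP of order $s$ with constant $\rho$, and use rule (2). Suppose that either $d=\max(|t|,\epsilon)$ and $\tau<2(1-\rho)$, or $d=\sqrt{t^2+\epsilon^2}$ and $\tau<1-\rho$. Then there is $c=c(\rho,\tau)>0$ such that*

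$$\|x^k-x^*\|_1\le\frac{6}{1-\rho}\Big(1-\frac{c}{\rho_1N}\Big)^k\|x^0-x^*\|_1 .$$

This bound leaves two questions.

1. Can IRLS need about $\rho_1N$ iterations to halve its error, or can only a few iterations be slow?
2. Can this happen from the least squares initialization, when $s$ and $\rho$ are small?

We answer both in the affirmative.

## 3 Worst-Case Iteration Complexity

**Theorem 2.** *There is an absolute constant $C_0$, and for each $\rho\in(0,1)$ a constant $N_\rho$, with the following property. Let $s\ge3$ and $N\ge N_\rho s$. Let $d$ be admissible, and use either rule (2), with any $\tau\in(0,1]$, or rule (3). Then there exist a full row rank matrix $A$ with $N$ columns and an $s$-sparse vector $x^*\ne0$ such that:*

*(i) $A$ has the NSP of order $s$ with constant $\rho$, and $\rho_1\le\rho/s$.*

*(ii) The iterates (1) satisfy*

$$\|x^k-x^*\|_1\ \ge\ 0.99\,\|x^0-x^*\|_1\ \ge\ \|x^*\|_1\qquad\text{for all }\ 0\le k\le \frac Ns\exp\Big(-C_0\sqrt{\log (N/s)}\Big).$$

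The proof is in Appendix D. Together with Proposition 1, it immediately gives the following corollary.

**Corollary 3.** *Fix $s\ge 3$, and fix $\rho$, $\tau$ and $d$ as in Proposition 1. Let $T^*(N)$ be the largest number of iterations that IRLS needs to halve its $\ell_1$-error, over all $s$-sparse $x^*\in\mathbb R^N$ and all $A$ with the NSP of order $s$ and constant $\rho$. Then*

$$Ne^{-O(\sqrt{\log N})}\le T^*(N)\le O(N).$$

**Remarks.** The refined factor $\rho_1N$ is also optimal in the exponent. On matrices satisfying (i), Proposition 1 gives $O(N/s)$ iterations, and Theorem 2 gives $(N/s)^{1-o(1)}$ whenever $N/s\to\infty$.

The nonzero entries of $x^*$ are all equal, so the delay is not caused by its dynamic range. For fixed $s$, the matrix can be taken to have $o(N)$ rows (see the end of Appendix D). Moreover, finitely many iterates and the null space constants depend continuously on the instance. The conclusion therefore holds, with slightly weaker constants, for all matrices in a neighborhood of $A$.

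## 4 Construction of Slow Trajectories

We first fix notation. Let $D$ be a sufficiently large integer, and put

$$M=2^{7D},\qquad T=M^D,\qquad L=M^{20},\qquad W_j=M^{D-j}\quad(0\le j\le D-1).\tag{4}$$

Note that every fixed power of $M$ is $T^{o(1)}$. In this section and in Appendices B and C, the constants in $O(\cdot)$ are absolute.

Fix a sequence $\epsilon=(\epsilon_0,\dots,\epsilon_T)\in[1,2]^{T+1}$ and write $d_k(t)=d(t,\epsilon_k)$. Admissibility gives

$$d_k(0)=\epsilon_k,\qquad \max(|t|,1)\le d_k(t)\le|t|+2,\qquad \gamma_l:=\frac1{d_{l-1}(0)}-\frac1{d_{l-1}(4)}\in\Big[\frac14,1\Big].\tag{5}$$

### 4.1 Trajectories and Work Matrices

A *trajectory* is a vector $z=(z_0,\dots,z_T)$, which represents the history of one coordinate. It is *$\Lambda$-Lipschitz* if $|z_k-z_{k-1}|\le\Lambda$ for all $k$. Its *dual signal* and its *work matrix* are

$$z^\sharp_l=\frac{z_l}{d_{l-1}(z_{l-1})}\quad(1\le l\le T),\qquad K[z]=z\,(z^\sharp)^\top .$$

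Such matrices have rows $k=0,\dots,T$ and columns $l=1,\dots,T$. We call the entries $(l,l)$ diagonal. A *family* $\mathcal G$ is a finite list of trajectories, and $K[\mathcal G]=\sum_{z\in\mathcal G}K[z]$. Observe that $|z_l^\sharp|\le|z_l|$.

**Lemma 4.** *Let $x^0,\dots,x^T,x^*\in\mathbb R^N$ with $N>T+1$, and put $g_i^l=x_i^l/d_{l-1}(x_i^{l-1})$. Suppose that for all $0\le k\le T$ and $1\le l\le T$,*

$$\langle x^k-x^*,g^l\rangle=0,\qquad\langle x^k-x^*,x^0\rangle=0,\qquad\epsilon_k=\min_{j\le k}\mathcal E(x^j).\tag{6}$$

*If $\ker A=\operatorname{span}\{x^k-x^*:0\le k\le T\}$, then $x^0,\dots,x^T$ are the IRLS iterates for the data $(A,Ax^*)$.*

*Proof.* Every $x^k$ is feasible. A feasible point minimizes a positive definite quadratic form on $x^*+\ker A$ exactly when the gradient there is orthogonal to $\ker A$. For $x^0$ this is the second condition in (6). For $x^l$ it follows by induction from the first and third conditions. ∎

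The main condition is the first. It requires the work matrices of the $N$ coordinates to sum to a matrix whose $l$th column is constant and equal to $\langle x^*,g^l\rangle$. We therefore need families whose work matrices cancel prescribed entries.

### 4.2 Two Elementary Families

The first family produces a single large entry and leaves only smaller entries on the diagonal.

**Lemma 5.** *Let $k\notin\{l-1,l\}$ and $|\lambda|\le M^{22}$. There is a family of eight trajectories whose work matrix equals $\lambda$ at $(k,l)$, vanishes at all other off-diagonal positions, and has diagonal entries in $[0,8M^{18}]$. The trajectories vanish outside $\{k-1,k,l-1,l\}$, are bounded by $M^{13}$, and depend continuously on $(\lambda,\epsilon)$.*

Using Lemma 5 for every entry would take about $T^2$ coordinates. The second family produces a whole rank-one block far from the diagonal.

By a *product* we mean a matrix $uv^\top$ together with a factorization in which $u$ is 1-Lipschitz. Its *size* is $\|v\|_\infty$. It *lives on* an interval if both factors vanish outside that interval.

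**Lemma 6.** *Let $W\ge M$, $t\in[0,T]$ and $t'\in[W,T]$ be integers with $|t-t'|>10W$. Let $u$ be 1-Lipschitz, bounded by $W$, and zero outside $[t-W,t+W]$. Let $v$ be bounded by $1$ and zero outside $(t'-W,t']$. For $|\lambda|\le M^{22}$ there is a family of twelve trajectories whose work matrix is $\lambda uv^\top$ plus six products, with the following properties.*

*(i) The six products have size $O(M^{15})$, and their left factors are bounded by $2W$.*

*(ii) Two of them live on $(t-4W,t+4W)$, and their left factors depend only on $(t,W,u)$.*

*(iii) The other four live on $[t'-W,t']$, and their left factors depend only on $(t',W,v,\epsilon)$.*

*(iv) The trajectories vanish outside these two intervals, are bounded by $4M^{15}W$, and are $2M^{15}$-Lipschitz.*

*All trajectories and factors depend continuously on $(u,v,\lambda,\epsilon)$.*

Both lemmas are proved in Appendix B. By (ii) and (iii), the unwanted products of many applications share their left factors and can be merged. This keeps their number under control.

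### 4.3 Multiscale Completion

For a matrix $K$, define $\phi(K)\in\mathbb R^T$ by $\phi(K)_l=K(l-1,l)$. These are the off-diagonal entries that Lemma 5 cannot change, so they determine the constant value of each column. The families that we add at fine scales affect these entries, and the coarse scales must anticipate this effect. We therefore guess it from the set

$$\Psi=\big\{(\psi_1,\dots,\psi_{D-1}):\ \psi_j\in\mathbb R^T,\ \|\psi_j\|_\infty\le LW_j\big\}.$$

A fixed point argument will later make the guess correct.

**Theorem 7.** *Let $K_0$ be a sum of four products of size at most $L$, and suppose that*

$$K_0(l-1,l)-K_0(l,l)\ge L/4\qquad(1\le l\le T).\tag{7}$$

*For every $\psi\in\Psi$ there exist a family $\mathcal G$ and a point $\psi'\in\Psi$ with the following properties.*

*(i) The number of trajectories in $\mathcal G$ depends only on $D$ and is $O(MT)$. The trajectories and $\psi'$ depend continuously on $\epsilon$, $\psi$ and the factors of $K_0$.*

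*(ii) Every $z\in\mathcal G$ is $L$-Lipschitz, and $\sum_{z\in\mathcal G}|z_k|\le LT$ for every $k$.*

*(iii) If $\psi'=\psi$, then $K_0+K[\mathcal G]=\mathbf 1\Phi^\top$, where $\Phi=\phi(K_0)+\sum_j\psi_j$.*

The proof is in Appendix C. Condition (7) is supplied by one large coordinate that decreases by $L$ in each iteration. Theorem 7 says that this slow decrease can sustain any bounded motion of a few other coordinates.

The motion used in Theorem 2 is an alternation between two coordinates on the support of $x^*$. In each iteration, one of them rises to a constant multiple of $\epsilon_k$ and the other returns to zero. The weights depend on a coordinate only through its current value, so neither accumulates any progress. A third support coordinate makes $x^0$ the least squares solution.

## 5 Relationships with Other Problems and Methods

**Robust regression.** Let the columns of $F$ be a basis of $\ker A$, with $A$ as in Theorem 2. Consider $\ell_1$-regression with design $F$ and response $x^*$. The true parameter is zero, and at most $s$ of the $N$ responses are corrupted. The residuals $x^*-F\theta$ range over $x^*+\ker A$, so the residuals of IRLS are exactly the iterates (1). The NSP of $A$ is the stable range space property of $F$. Thus the linear dependence on the sample size in Theorem 1 of Peng et al. (2022) is necessary up to a factor $N^{o(1)}$, even with three outliers.

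**Low-rank recovery.** Measure an $N\times N$ matrix $X$ by its off-diagonal entries and by $A\operatorname{diag}(X)$, and let the true matrix be diagonal with diagonal $x^*$. All feasible matrices are then diagonal, and the nuclear norm NSP holds with the same constant. Theorem 2 applies to every matrix version of IRLS that reduces to (1) on diagonal matrices. An example is the minimization of $\operatorname{tr}\big(X^\top d((X_kX_k^\top)^{1/2},\epsilon_k)^{-1}X\big)$, with (2) or (3) applied to the singular values.

**Modified reweighting.** Under the NSP, a feasible $x$ with $\|x\|_1\le(1+\delta)\|x^*\|_1$ has error at most $\frac{1+\rho}{1-\rho}\delta\|x^*\|_1$ (see (8) below). For fixed $\delta$, the method of Ene and Vladu (2019) finds such a point with $N^{1/3}$ least squares solves, up to logarithmic factors. On our instances with fixed $s$, the error of standard IRLS is still at least $\|x^*\|_1$ after $N^{1-o(1)}$ solves.

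## 6 Conclusion

We have shown that IRLS can need $N^{1-o(1)}$ iterations to halve its error under the null space property. This matches the known upper bound in the exponent, and it holds for the standard versions of the algorithm from their default initialization. A factor $e^{O(\sqrt{\log N})}$ remains between the two bounds. Our result concerns the dependence on the dimension in the worst case. It makes no claim about random matrices or about the optimal dependence on the target accuracy.

## Appendix A. The Proof of Proposition 1

For the two weight functions, define respectively

$$f_\epsilon(t)=\min_{0<w\le1/\epsilon}\Big\{\frac{t^2w}2+\frac1{2w}\Big\},\qquad f_\epsilon(t)=\min_{w>0}\Big\{\frac{(t^2+\epsilon^2)w}2+\frac1{2w}\Big\}=\sqrt{t^2+\epsilon^2}.$$

The first is the Huber function used by Kümmerle et al. (2021). The second is the concave conjugate form of the penalty behind the method of Daubechies et al. (2010); see Zhang et al. (2013).

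Both functions are convex and differentiable in $t$ and nondecreasing in $\epsilon$. They satisfy $|t|\le f_\epsilon(t)\le|t|+\kappa\epsilon$, with $\kappa=1/2$ and $\kappa=1$ respectively. Each minimum is attained at $w=1/d(t,\epsilon)$, so

$$f_\epsilon(t+u)\le f_\epsilon(t)+f_\epsilon'(t)u+\frac{u^2}{2d(t,\epsilon)}.$$

Step (1) minimizes the sum of these majorants over the feasible set. Hence $G_k=\sum_if_{\epsilon_k}(x_i^k)-\|x^*\|_1$ is nonincreasing.

Let $x$ be feasible. Applying the NSP to $x-x^*$, first on the support of $x^*$ and then on the $s$ largest entries of $x$, gives

$$(1-\rho)\max\Big\{\sigma_s(x),\frac{\|x-x^*\|_1}{1+\rho}\Big\}\le\|x\|_1-\|x^*\|_1\le2\sigma_s(x).\tag{8}$$

In particular, $G_j\le3\sigma_s(x^j)$ for all $j$. Put $\vartheta=\kappa\tau/(1-\rho)<1$. Rule (2), inequality (8) and the monotonicity of $G_k$ yield

$$N\epsilon_k\ge\tau G_k/3,\qquad\kappa N\epsilon_k\le\vartheta G_k .$$

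Let $v=x^*-x^k$. Then $\|v\|_1\le2G_k/(1-\rho)$ and $\|v\|_2^2\le\rho_1\|v\|_1^2$. By convexity, $\sum_if'_{\epsilon_k}(x_i^k)v_i\le\kappa N\epsilon_k-G_k$. Evaluating the majorant at $x^k+\mu v$ with $\mu\ge0$ gives

$$G_{k+1}\le G_k\Big[1-\mu(1-\vartheta)+\frac{6\mu^2\rho_1N}{\tau(1-\rho)^2}\Big].$$

Optimizing over $\mu$ gives the factor $1-c/(\rho_1N)$ with $c=\tau(1-\vartheta)^2(1-\rho)^2/24$. The claim follows because $G_0\le3\|x^0-x^*\|_1$. ∎

## Appendix B. The Proofs of Lemmas 5 and 6

**Proof of Lemma 5.** Put $R=M^9$ and $\alpha=\lambda/(4R\gamma_l)$, so that $|\alpha|\le M^{13}$. For $\xi\in\{\pm1\}^3$ define a trajectory by

$$z_k=\alpha,\qquad z_l=\xi_1R,\qquad z_{l-1}=2(1-\xi_1)\xi_2,\qquad z_{k-1}=\xi_3R,$$

with all other entries zero. The last assignment is omitted if $k=0$ or $k-1=l$. The assigned positions are distinct, and $|z_{k-1}|=R$ whenever $k\ge1$.

The magnitudes of the entries do not depend on $\xi_2$ or $\xi_3$. Since $d$ is even, neither do the denominators in $z^\sharp$. Summing over $\xi_2$ and $\xi_3$ therefore removes every off-diagonal entry except those at $(k,l)$ and $(l,k)$. The latter exists only for $k\ge1$, and it equals $\sum_\xi\xi_1R\alpha/d_{k-1}(R)=0$. The former equals

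$$\frac{4\alpha R}{d_{l-1}(0)}-\frac{4\alpha R}{d_{l-1}(4)}=\lambda .$$

Each trajectory contributes between $0$ and $\max\{16,R^2,\alpha^2/R\}=M^{18}$ to each diagonal entry. ∎

**Proof of Lemma 6.** Put $U=M^{15}$ and $I=(t'-W,t']\cap\mathbb Z$. Each trajectory will consist of a large part near $t$ and a small oscillating part near $t'$.

*The large part.* With $\delta=|k-t|$, define

$$b_k=\begin{cases}U(3W-\delta),&\delta<3W,\\ U\,2^{3W-1-\delta},&3W\le\delta<4W,\\0,&\delta\ge4W.\end{cases}$$

Let $H$ be either $b$ or $b+Uu$. Then $0\le H\le4UW$, the trajectory $H$ is $2U$-Lipschitz, and $H_k\ge U$ when $\delta<3W$.

If $|l-1-t|<3W$, then $H_l\le3H_{l-1}$. Otherwise $H_l\le\max(2H_{l-1},1)$, because $U2^{-W}\le M^{15}2^{-M}\le1$. Hence $\|H^\sharp\|_\infty\le3$. Thus $K[H]$ is a product with left factor $H/(2U)$ and size at most $6U$.

*The small part.* For $\iota\in\{0,1\}$, let $I_\iota$ consist of the elements of $I$ with parity $\iota$. Let $c^\iota_l=v_l/\gamma_l$ for $l\in I_\iota$, and $c^\iota_l=0$ otherwise. Let $p^\iota_k=4$ if $k+1\in I_\iota$, and $p^\iota_k=0$ otherwise. For $|\mu|\le M^7$, let $\mathcal C_\mu$ consist of the six trajectories

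$$\mu c^\iota,\qquad-\tfrac12\mu c^\iota+p^\iota,\qquad-\tfrac12\mu c^\iota-p^\iota\qquad(\iota=0,1).$$

Fix $\iota$. At $l\in I_\iota$, the three dual signals sum to $\mu c_l^\iota\gamma_l=\mu v_l$. At a time where $p^\iota\neq0$, the first dual signal vanishes and the other two cancel. At all other times, all three vanish. Therefore

$$\sum_{C\in\mathcal C_\mu}C=0,\qquad\sum_{C\in\mathcal C_\mu}C^\sharp=\mu v.\tag{9}$$

The four vectors $c^\iota/4$ and $p^\iota/4$ are bounded by one and vanish at every second time, so they are 1-Lipschitz. Each $C\in\mathcal C_\mu$ is a combination of them with coefficients $O(M^7)$, and $\|C^\sharp\|_\infty=O(M^7)$. Hence $K[\mathcal C_\mu]$ is a sum of four products with these left factors and size $O(M^{14})$.

*The combination.* The supports of $H$ and $C$ are at distance at least two, so $(H+C)^\sharp=H^\sharp+C^\sharp$. By (9),

$$\sum_{C\in\mathcal C_\mu}K[H+C]=\mu Hv^\top+6K[H]+K[\mathcal C_\mu].$$

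Use this once with $(H,\mu)=(b+Uu,\lambda/U)$ and once with $(H,\mu)=(b,-\lambda/U)$. The first terms add up to $\lambda uv^\top$. After merging equal left factors, the remaining terms form the six required products. Property (iv) and continuity follow from the formulas. ∎

## Appendix C. The Proof of Theorem 7

**Step 1: cutoffs.** The *nodes* of level $j$ are the multiples of $W_j$ in $[0,T]$. For a node $t$, let $\theta_{j,t}(k)=(1-|k-t|/W_j)_+$. These functions sum to one on $[0,T]$.

Each column $l$ belongs to exactly one block $I_{j,t'}=(t'-W_j,t']$ with $t'>0$ a node. Using this node, define

$$\chi_j(k,l)=\sum_{t:\ |t-t'|\le10W_j}\theta_{j,t}(k).$$

Then $0\le\chi_j\le1$ and $\chi_0\equiv1$. Moreover,

$$\chi_j(k,l)=1\ \text{ if }|k-l|\le9W_j,\qquad\chi_j(k,l)=0\ \text{ if }|k-l|\ge12W_j.\tag{10}$$

The function $\chi_{j-1}$ is linear in $k$ between consecutive nodes of level $j$. It is constant in $l$ on each block of level $j$. Consequently,

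$$\chi_{j-1}(k,l)-\chi_j(k,l)=\sum_{t,t'}c_{t,t'}\,\theta_{j,t}(k)\,\mathbf 1\{l\in I_{j,t'}\},\qquad 0\le c_{t,t'}\le1.\tag{11}$$

By (10), only pairs of nodes with $10W_j<|t-t'|<12MW_j$ occur.

**Step 2: cancellation far from the diagonal.** For $j=1,\dots,D-1$ in turn, we construct a family $\mathcal G_j$ with

$$K[\mathcal G_j]=P_j+K_j .$$

Here $K_j$ is a remainder, and, with $\circ$ denoting the entrywise product,

$$P_j=-(\chi_{j-1}-\chi_j)\circ\Big[\sum_{i<j}\big(K_i-\mathbf 1\phi(K_i)^\top\big)-\sum_{i\ge j}\mathbf 1\psi_i^\top\Big].\tag{12}$$

Define integers $\nu_0=4$, $N_j=10\sum_{i<j}\nu_i$ and $\nu_j=11N_j$ for $j\ge1$. Then $N_j=40\cdot111^{j-1}\le M$ for $j\le D$. We maintain the following invariant.

> Each $K_i$ is a sum of products of size at most $L$. Each product is attached to a node $t$ of level $i$ and lives on $(t-4W_i,t+4W_i)$. At most $\nu_i$ products are attached to each node.

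For $i=0$ we attach the four given products to the node $0$.

Assume the invariant for all $i<j$, and write $W=W_j$ and $\theta_t=\theta_{j,t}$. Call an earlier product *near* a node $t$ of level $j$ if the interval assigned to it in the invariant meets $[t-W,t+W]$. At most ten nodes of each earlier level qualify, so at most $N_j$ products are near $t$.

Fix a pair $(t,t')$ in (11). An earlier product $uv^\top$ contributes $(u_k-u_{l-1})v_l$ to the bracket in (12). This vanishes for $l\in I_{j,t'}$ unless the product is near $t'$. For such a product and $l\in I_{j,t'}$, we write

$$\begin{aligned}\theta_t(k)(u_k-u_{l-1})v_l={}&2L\cdot\frac{\theta_t(k)(u_k-u_t)}2\cdot\frac{v_l}L\\&+\frac{L(u_t-u_{t'})}W\cdot W\theta_t(k)\cdot\frac{v_l}L\\&+L\cdot W\theta_t(k)\cdot\frac{(u_{t'}-u_{l-1})v_l}{LW}.\end{aligned}\tag{13}$$

The first term vanishes unless the product is also near $t$, and we omit it in that case. The guesses contribute, up to sign, the single further term

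$$2L\cdot W\theta_t(k)\cdot\frac{\sum_{i\ge j}(\psi_i)_l}{2LW}.\tag{14}$$

Each term in (13) and (14) is written as a coefficient, times a function of $k$, times a function of $l\in I_{j,t'}$. The coefficient has magnitude at most $12ML\le M^{22}$. The function of $k$ is 1-Lipschitz, bounded by $W$, and zero outside $[t-W,t+W]$. The function of $l$ is bounded by one. We may therefore apply Lemma 6 to each term multiplied by $c_{t,t'}$, with the sign prescribed by (12). Let $\mathcal G_j$ consist of all the resulting trajectories, and let $K_j$ be the sum of the unwanted products.

We now verify the invariant for $K_j$. At a fixed node $t$, the functions of $k$ come from a list of at most $N_j+1$ functions, which does not depend on $t'$. At a fixed node $t'$, the functions of $l$ come from a list of at most $2N_j+1$ functions, which does not depend on $t$. By Lemma 6(ii) and (iii), we can merge the corresponding products arising from the same item of a list by adding their right factors. This leaves at most

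$$2(N_j+1)+4(2N_j+1)\le\nu_j$$

products at each node.

A node occurs in $O(M)$ pairs, and each pair gives at most $3N_j+1=O(M)$ terms. Hence each merged product has size $O(M^2\cdot M^{15})=O(M^{17})\le L$. The constant does not depend on $j$. This completes the induction.

Each column meets the intervals of at most $N_D\le M$ products in total. We draw two conclusions:

$$\text{every column of }\sum_{j\ge1}K_j\text{ is }O(M^{18})\text{-Lipschitz},\tag{15}$$

$$\|\phi(K_j)\|_\infty=O(M^{18}W_j)\le LW_j\qquad(j\ge1).$$

We set $\psi_j'=\phi(K_j)$, so that $\psi'\in\Psi$.

**Step 3: cancellation in the band.** Let

$$E=\sum_{i=0}^{D-1}\big(K_i-\mathbf 1\phi(K_i)^\top\big).$$

By definition, $E(l-1,l)=0$. By (15), every column of $E$ is $5L$-Lipschitz, and (7) gives

$$-5L\le E(l,l)\le-L/4+O(M^{18}).$$

Since $W_{D-1}=M$, the matrix $\chi_{D-1}\circ E$ vanishes for $|k-l|\ge12M$. Its other entries have magnitude at most $60ML\le M^{22}$.

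For each $(k,l)$ with $|k-l|<12M$ and $k\notin\{l-1,l\}$, cancel the entry of $\chi_{D-1}\circ E$ by Lemma 5. Each diagonal position is touched by $O(M)$ of these families, so it increases by $O(M^{19})$ in total. Since $L=M^{20}$, what remains is a diagonal matrix with entries $-\Delta_l\in[-5L,0]$.

Cancel the $l$th of these entries by the trajectory that equals $\sqrt{\epsilon_{l-1}\Delta_l}$ at time $l$ and is zero elsewhere. Its work matrix has the single entry $\Delta_l$ at $(l,l)$. The trajectories of this step form a family $\mathcal G_D$ with

$$K[\mathcal G_D]=-\chi_{D-1}\circ E .$$

We let $\mathcal G$ be the concatenation of $\mathcal G_1,\dots,\mathcal G_D$.

**Step 4: the three properties.** The pairs, the nearness relation and the merging are determined by indices alone. We keep all resulting trajectories, even those that happen to vanish. Hence $|\mathcal G|$ depends only on $D$, and every operation above is continuous. Level $j<D$ uses $O(M^2T/W_j)$ trajectories, and Step 3 uses $O(MT)$. This proves (i).

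Every trajectory is $L$-Lipschitz, by the bounds in Lemmas 5 and 6 and because $\sqrt{\epsilon_{l-1}\Delta_l}\le\sqrt{10L}$. At a given time, $O(M^2)$ trajectories of level $j<D$ are nonzero, and each is $O(M^{15}W_j)$. Those of Step 3 have total magnitude $O(M^{14})$. The sum is $O(M^{16}T)\le LT$, which proves (ii).

Finally, suppose that $\psi'=\psi$. For $i\ge j\ge1$, the matrix $K_i$ vanishes when $|k-l|\ge8W_j$. By (10), this gives $(\chi_{j-1}-\chi_j)\circ K_i=0$. Therefore (12) becomes $P_j=-(\chi_{j-1}-\chi_j)\circ E$. The sum telescopes to $\sum_jP_j=-E+\chi_{D-1}\circ E$, and so

$$K_0+K[\mathcal G]=\sum_{i=0}^{D-1}K_i+\sum_{j=1}^{D-1}P_j-\chi_{D-1}\circ E=\sum_{i=0}^{D-1}K_i-E=\mathbf 1\Phi^\top .$$

This proves (iii). ∎

## Appendix D. The Proof of Theorem 2

Put $m=5+\lceil5/\rho\rceil\ge11$ and $h=\lfloor s/3\rfloor$, so that $3h\le s\le5h$. In this appendix the constants in $O(\cdot)$ may depend on $m$, but on nothing else.

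Let $D$ be the largest integer for which the quantities in (4) satisfy $M^{41}T\le N/s$. By choosing $N_\rho$ large, we may assume that $D$ is as large as needed. Maximality gives $N/s<T\,2^{7(43D+42)}$, while $7D^2\le\log_2(N/s)$. Hence

$$T\ge(N/s)\exp\big(-C_0\sqrt{\log(N/s)}\big)$$

for an absolute constant $C_0$. Let $a=3/(2\tau)$ under rule (2), and $a=3N/(2m)$ under rule (3). In both cases $a\ge1$.

**Step 1: the candidate run.** Let $\Omega$ be the set of tuples $(\epsilon,\omega,q,\psi)$ such that

$$\epsilon\in[1,2]^{T+1},\qquad\omega\in[-m-1,m+1]^T,\qquad\psi\in\Psi,$$

and $q$ is a 1-Lipschitz trajectory with $|q_0+ma|\le T+a$. This set is nonempty, compact and convex.

Given a point of $\Omega$, define trajectories $\beta$, $o^0$ and $o^1$ by

$$\beta_k=L(2T-k),\qquad o_0^\iota=0,\qquad o^\iota_l=\epsilon_{l-1}\,\omega_l\,\mathbf 1\{l\equiv\iota \bmod 2\}\quad(l\ge1).$$

Every nonzero entry of $o^\iota$ follows a zero. Hence $(o^0)^\sharp+(o^1)^\sharp=\omega$.

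Let $Q$ be the number of trajectories in Theorem 7, and put

$$N'=N-3h-mh(Q+4),\qquad B=\frac{aN'}{mh}.$$

These numbers do not depend on the point of $\Omega$. They satisfy $N'=N(1-O(M^{-40}))$ and $B\ge aM^{41}T/m$.

Write $B+q$ for the trajectory with entries $B+q_k$, and define

$$K_0=K[\beta]+\Big(1+\frac1m\Big)\big(K[o^0]+K[o^1]\big)+q\Big(q^\sharp+\frac1m(B+q)^\sharp\Big)^\top .$$

By (5), $\beta^\sharp_l\in[1/2,1]$, and the dual signal of any 1-Lipschitz trajectory is bounded by $2$. Thus $K_0$ is a sum of four products, with left factors $\beta/L$, $o^0/(2m+2)$, $o^1/(2m+2)$ and $q$. The first has size at most $L$, and the others have size $O(1)$. Moreover,

$$K_0(l-1,l)-K_0(l,l)\ge L/2-O(1)\ge L/4 .$$

Theorem 7 therefore provides $\mathcal G$ and $\psi'$. Let $\mathcal Z$ be $\mathcal G$ together with $\beta,o^0,o^1,q$. We define $x^0,\dots,x^T$ and $x^*$ by listing their $N$ coordinates.

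| Trajectory of the coordinate | Number of copies | Entry of $x^*$ |
|---|---|---|
| each of $o^0$, $o^1$ and $B+q$ | $h$ | $B$ |
| each $z\in\mathcal Z$ | $mh$ | $0$ |
| the constant $a$ | $N'$ | $0$ |

Every $z\in\mathcal Z$ is $L$-Lipschitz, and for every $k$,

$$\sum_{z\in\mathcal Z}|z_k|=O(LT+a).\tag{16}$$

Using $aN'=mhB$, the two inner products in (6) become

$$\frac1h\langle x^k-x^*,g^l\rangle=m\big(K_0+K[\mathcal G]\big)(k,l)+\frac{mBa}{d_{l-1}(a)}-B\omega_l,\tag{17}$$

$$\frac1h\langle x^k-x^*,x^0\rangle=(B+q_0)q_k+m\sum_{z\in\mathcal Z}z_0z_k+mBa.\tag{18}$$

**Step 2: a fixed point.** Let $\Phi=\phi(K_0)+\sum_j\psi_j$. Map $(\epsilon,\omega,q,\psi)$ to $(\epsilon',\omega',q',\psi')$, where

$$\epsilon_k'=\min_{j\le k}\mathcal E(x^j),\qquad\omega_l'=\frac{ma}{d_{l-1}(a)}+\frac{m\Phi_l}B,\qquad q_k'=-\frac{m\sum_{z\in\mathcal Z}z_0z_k+mBa}{B+q_0}.$$

Since $|q_0|\le B/2$, this map is continuous. We check that it maps $\Omega$ into itself. We already know that $\psi'\in\Psi$.

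First, $\|\Phi\|_\infty=O(aLT)$ and $a\le d_{l-1}(a)$. Hence $|\omega_l'|\le m+O(M^{-21})\le m+1$.

Second, (16) and $L^2=M^{40}$ give

$$|q_k'-q_{k-1}'|=O\big(aL^2T/B\big)=O(1/M),$$

$$|q_0'+ma|=\frac{m\,\big|aq_0-\sum_{z}z_0^2\big|}{B+q_0}=O\Big(\frac{L^2T^2+a^2}{aM^{41}T}\Big)=O\Big(\frac{T+a}M\Big).$$

Thus $q'$ satisfies its constraints.

Third, we show that $\mathcal E(x^k)\in[1,2]$ for all $k$. For rule (2), the constant coordinates give a lower bound on $\sigma_s(x^k)$. Deleting the $h$ copies of $B+q$ gives an upper bound. Together,

$$a(N'-s)\le\sigma_s(x^k)\le aN'+O(haLT).$$

Hence $\mathcal E(x^k)=\frac32(1+O(M^{-21}))$.

For rule (3), we have $ma=3N/2$ and $|q_k+ma|\le a+2T$. Therefore $N\le|q_k|\le2N$. There are $mh>s$ copies of $q$, so $r_{s+1}(x^k)\ge N$. Every coordinate other than the $h\le s$ copies of $B+q$ has magnitude at most $2N$, so $r_{s+1}(x^k)\le2N$.

By Brouwer's theorem the map has a fixed point, and we use this point from now on. Theorem 7(iii) and $\omega'=\omega$ show that (17) vanishes. The equation $q'=q$ shows that (18) vanishes. The equation $\epsilon'=\epsilon$ is the last condition in (6).

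Let $A$ be a full row rank matrix with null space $V=\operatorname{span}\{x^k-x^*\}$. By Lemma 4, $x^0,\dots,x^T$ are the IRLS iterates.

**Step 3: the null space property.** Let $v=\sum_kc_k(x^k-x^*)\in V$. Put $\bar c=\sum_kc_k$, and put $\hat z=\sum_kc_kz_k$ for each trajectory $z$. The coordinates outside the support of $x^*$ give

$$\|v\|_1\ge mh\Big(B|\bar c|+\sum_{z\in\mathcal Z}|\hat z|\Big).$$

Every entry of $v$ has one of the forms $\hat o^\iota-B\bar c$, $\hat z$ with $z\in\mathcal Z$, or $a\bar c$. Since $o^0,o^1\in\mathcal Z$ and $a\le B$, we obtain

$$\|v\|_\infty\le\frac{\|v\|_1}{mh}.\tag{19}$$

For $|S|\le s\le5h$, this gives $\|v_S\|_1\le\frac5{m-5}\|v_{S^c}\|_1\le\rho\|v_{S^c}\|_1$. It also gives $\rho_1\le1/(mh-1)\le\rho/s$. This proves (i).

**Step 4: the error.** By the table and (16), for every $0\le k\le T$,

$$\|x^k-x^*\|_1=aN'+2hB+O(haLT)=(m+2)\,hB\,\big(1+O(M^{-21})\big).$$

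Since $\|x^*\|_1=3hB$, this proves (ii). ∎

**Reducing the number of rows.** Suppose that $s$ is fixed. A Gaussian matrix with $O(\log N)$ rows has, with positive probability, the NSP of order one with any prescribed constant (Foucart and Rauhut, 2013, Chapter 9). Hence the space of vectors supported on the $N'$ constant coordinates has a subspace $V'$ of codimension $O(\log N)$ whose members sum to zero and satisfy (19).

The vectors $x^0$ and $g^l$ are constant on these coordinates, so they are orthogonal to $V'$. Enlarging the null space to $V+V'$ therefore leaves the iterates unchanged. For $v\in V$ and $w\in V'$, we have $\|v\|_1\le\|v+w\|_1$, and hence $\|w\|_1\le2\|v+w\|_1$. So (19) holds on $V+V'$ with an extra factor $3$, which is absorbed by tripling $m$. The new matrix has at most $N-N'+O(\log N)=o(N)$ rows.
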